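\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Temperature Thresholds for Content Collapse\\ on Algorithm-Curated Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized recommendation can push all creators towards the same content. Hron et al.\ showed that, in their exposure games, targeting the mean user is an approximate equilibrium above an unspecified temperature. We prove that this equilibrium is exact and unique, and give optimal temperature bounds. For non-negative user embeddings of norm at most $R$, the bounds depend on neither the dimension nor the user distribution. With $n\ge4$ creators, the equilibrium is exact from temperature $\frac{n-2}{n}\frac{R}{\sqrt2}$. With $n\ge20$, it is the only mixed or correlated equilibrium from $\frac{n-2}{n-1}\frac{R}{\sqrt2}$, where it also attracts the gradient flow from every non-negative start. It is the only coarse correlated equilibrium from $\frac{(n-2)(n+1)}{n(n-1)}\frac{R}{\sqrt2}$. None of the three constants can be lowered. For unconstrained embeddings, we find the optimal bound valid for all $n$. For centrally symmetric user populations, a parity law replaces collapse: under a non-degeneracy condition, pure equilibria exist at high temperature exactly when $n$ is even.
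\end{abstract}

\section{Introduction}

In 2019, YouTube engineers described a recommender which explores by sampling videos from a softmax distribution \cite{chen}. Such exploration also changes what it pays to produce. When Hron, Krauth, Jordan, Kilbertus and Dean \cite{hron} simulated strategic creators on MovieLens and LastFM, a softmax temperature of one made the creators concentrate on the same content. This happened across the embedding dimensions and creator counts they report.

Their explanation is Theorem~3 of \cite{hron}. For each compactly supported user distribution with non-zero mean, and each $\epsilon>0$, it provides a temperature above which no creator gains more than $\epsilon/\tau$ by leaving the mean direction, where $\tau$ is the temperature. The theorem does not say whether this collapsed profile is a true equilibrium, whether diverse equilibria survive alongside it, or how high the temperature must be.

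We answer these questions. Our main result, Theorem~\ref{thm:main}, gives three optimal dimension-free thresholds for non-negative embeddings. It also shows what non-negativity does in higher dimensions, a question left open in \cite[Section~4]{hron}. Theorem~\ref{thm:signed} gives exactness and uniqueness for every distribution covered by the original theorem, and removes the need for compact support. Theorem~\ref{thm:parity} shows that without a non-zero mean, even the existence of a pure equilibrium can fail at all high temperatures.

\subsection{Setting and solution concepts}

We use the model of \cite{hron}, with $d\ge2$ and $n\ge2$.

\begin{definition}
In an \emph{exposure game} with temperature $\tau>0$, each of $n$ producers picks $s_i\in S^{d-1}$. A consumer $c\in\mathbb R^d$ is drawn from a demand distribution $P_c$, and producer $i$ receives
\[
u_i(s)=\E[p_i(c)],\qquad p_i(c)=\frac{\exp(\ip{c}{s_i}/\tau)}{\sum_j\exp(\ip{c}{s_j}/\tau)}.
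\]
If $\mu:=\|\E c\|>0$, we put $\bar c=\E c/\mu$ and call $\bar s=(\bar c,\dots,\bar c)$ the \emph{collapsed profile}.
\end{definition}

We only need a weak, rotation-invariant form of non-negativity.

\begin{definition}
The game is \emph{acute} if $P_c$ is supported in a closed convex cone $K$ such that $\ip{c}{c'}\ge0$ for all $c,c'\in K$.
\end{definition}

Non-negative games are acute, with $K$ the non-negative orthant. So is any game in which no two consumers have a negative inner product, with $K$ the closed convex cone they generate.

We write PNE, MNE and LNE for pure, mixed and local pure Nash equilibria. A PNE is \emph{strict} if every unilateral deviation loses utility. The law of a random profile $s$ is a \emph{correlated equilibrium} (CE) if each $s_i$ almost surely maximizes $v\mapsto\E[u_i(v,s_{\setminus i})\mid s_i]$. It is a \emph{coarse correlated equilibrium} (CCE) if $\E u_i(s)\ge\E u_i(v,s_{\setminus i})$ for all $i$ and $v$. Every MNE is a CE, and every CE is a CCE. The continuous-time version of the optimizer in \cite{hron} is the \emph{gradient flow}
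\begin{equation}\label{eq:flow}
\dot s_i=(I-s_is_i^\top)\,g_i(s),\qquad g_i(s)=\nabla_{s_i}u_i(s)=\tau^{-1}\E[p_i(1-p_i)c].
\end{equation}

\subsection{Related work}

Closest to our results, besides \cite{hron}, is the work of Lovett and Fu \cite{lf} on location games with proportional allocation. They linearize at the symmetric critical point. The factor $\frac{n-2}{n}$ appears in their necessary condition for equilibrium, and $\frac{n-2}{n-1}$ in their criterion for local stability. Our first two lower bounds use the same calculation, and these factors are not our discovery. What we add are matching \emph{global} upper bounds, which control all deviations, all other equilibria and all acute demand distributions at once.

Agglomeration under sufficiently noisy logit demand goes back to de Palma et al.\ \cite{depalma}. In probabilistic voting, Lin et al.\ \cite{lin} obtain convergent equilibria from concavity, and Schofield \cite{schofield} gives conditions for local ones. Yao et al.\ \cite{yao} prove uniqueness in a creator game using Rosen's monotonicity \cite{rosen}. They require convex strategy sets and a score $\sigma$ with $\E[\nabla^2\sigma+\nabla\sigma\nabla\sigma^\top]\preceq0$, which excludes non-trivial inner product scores.

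For hardmax recommendation ($\tau=0$), Jagadeesan et al.\ \cite{jgs} study how production costs govern specialization. Frongillo et al.\ \cite{frongillo} show that hardmax position games with finitely many consumer targets have PNE for all large $n$. Theorem~\ref{thm:parity} shows that this fails under softmax.

Summing the gains from a common deviation is a standard device for socially concave games \cite{evendar}. The exponential-moment condition in Lemma~\ref{lem:cert} is the one behind the competitive optimality of log-optimal portfolios \cite{bell}. Theorem~\ref{thm:main} reaches temperatures at which that condition can fail.

\section{Equilibria at high temperature}

We treat acute games first, then unconstrained games with non-zero mean, and finally centrally symmetric games. Proofs are in the appendix.

\subsection{Non-negative and acute games}

\begin{theorem}\label{thm:main}
Consider an acute exposure game with $\|c\|\le R$ almost surely and $\E c\ne0$. Let
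\[
\tau_1=\frac{n-2}{n}\,\frac R{\sqrt2},\qquad
\tau_2=\frac{n-2}{n-1}\,\frac R{\sqrt2},\qquad
\tau_3=\frac{(n-2)(n+1)}{n(n-1)}\,\frac R{\sqrt2}.
\]
\begin{enumerate}
\item[(a)] If $n\ge4$ and $\tau\ge\tau_1$, then $\bar s$ is a strict PNE.
\item[(b)] If $n\ge20$ and $\tau\ge\tau_2$, then $\bar s$ is the only CE, hence the only MNE, and it is the only LNE. The flow \eqref{eq:flow} converges to $\bar s$ from every point of $(K\cap S^{d-1})^n$.
\item[(c)] If $n\ge20$ and $\tau\ge\tau_3$, or if $n\ge2$ and $\tau\ge R/\sqrt2$, then $\bar s$ is a strict PNE and the only CCE.
\item[(d)] None of $\tau_1,\tau_2,\tau_3$ can be lowered. Specifically, let $n\ge4$ and let $P_c$ be uniform on $\{(R,0),(0,R)\}$. Then $\bar s$ is not a PNE for $\tau<\tau_1$, other PNE exist at temperatures arbitrarily close to $\tau_2$, and other CCE exist for all $\tau\in(\tau_1,\tau_3)$.
\end{enumerate}
\end{theorem}

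Limit points of the empirical play of no-regret learners are CCE. Under (c), such play therefore collapses too, whichever learning rules the producers use.

The thresholds do not involve $\mu$, although $\mu/R$ can be arbitrarily small in high dimension. The reason is that every deviation is a difference of two orthogonal vectors, both of which all consumers score non-negatively. This reduces the problem to an inequality in the plane (Lemma~\ref{lem:sep}).

The angle condition cannot be relaxed. If inner products down to $-\epsilon R^2$ are allowed, for any $\epsilon>0$, then no finite threshold depending only on $n\ge3$, $R$ and $\epsilon$ exists (Lemma~\ref{lem:obtuse}).

\subsection{Unconstrained games}

Without acuteness, the size of the mean matters. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\E[cc^\top]$.

\begin{theorem}\label{thm:signed}
Let $\mu>0$. The profile $\bar s$ is a strict PNE and the only CCE if either
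\begin{enumerate}
\item[(a)] $\|c\|\le R$ almost surely and $\tanh(R/\tau)\le\mu/R$, or
\item[(b)] $\E\|c\|^2<\infty$ and $\tau>n^2\lambda_1/(4\mu)$.
\end{enumerate}
Condition (a) is optimal: if $\tanh(R/\tau)>\mu/R$, there is a demand distribution with these $R$ and $\mu$ for which $\bar s$ is not a PNE once $n$ is large.
\end{theorem}

Thus Theorem~3 of \cite{hron} holds with $\epsilon=0$, above an explicit temperature which depends on neither $n$ nor $d$.

\subsection{Games with zero mean}

One might expect enough exploration to produce some PNE even if $\E c=0$. It need not.

\begin{theorem}\label{thm:parity}
Let $P_c$ be compactly supported and invariant under $c\mapsto-c$. Suppose $\lambda_1>\lambda_2$, let $e$ be a unit eigenvector for $\lambda_1$, and suppose $\E[\ip ce^3c]$ is not a multiple of $e$. There is a $\tau_*$, depending only on $P_c$, such that for all $\tau\ge\tau_*$ and all $n\ge3$ with $n>\lambda_1/(\lambda_1-\lambda_2)$,
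\[
\text{a PNE exists if and only if $n$ is even.}
\]
Every such PNE has $n/2$ producers at each of two points. These points tend to $e$ and $-e$ as $\tau\to\infty$.
\end{theorem}

For example, let $P_c$ be uniform on $\{\pm(4,-1),\pm(2,2)\}$. Then $\Sigma=\operatorname{diag}(10,\frac52)$ and $\E[c_1^3c_2]=-24$. At all sufficiently high temperatures, these four consumers admit no PNE for any odd $n\ge3$. By comparison, the softmax counterexample in \cite[Theorem~2]{hron} uses two producers and a low temperature.

\section{Discussion}

For a non-negative recommender, the ratio $\tau/R$ alone can certify collapse. A pre-deployment audit of the kind proposed in \cite{hron} can check this ratio before running any simulation. Under Theorem~\ref{thm:main}(b), no diverse equilibrium exists for a numerical search to miss.

Our thresholds are optimal in the worst case over demand distributions, so a particular population may collapse earlier. We have not determined the optimal constant in (a) for $n\le3$, or in (b) and (c) for $n\le19$. For these $n$, the temperature $R/\sqrt2$ still guarantees that $\bar s$ is the only CCE. The convergence statement concerns continuous time, and Theorem~\ref{thm:parity} does not cover asymmetric distributions with zero mean.

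\appendix
\section{Proofs}

\textbf{Notation.} Put $h=1/n$ and $t_v=\ip{c}{v-\bar c}/\tau$, so that $\E t_v=-\mu\|v-\bar c\|^2/(2\tau)$. For real $t$ we abbreviate $z=e^t-1$. For a profile $s$ we write $t_i=t_{s_i}$ and $z_i=e^{t_i}-1$. A bar over an expression in these variables is its average over the producers. For $\kappa\in[-1,1]$ and $\delta=(1-\kappa)/2$, let
\[
\psi_\kappa(t)=\frac z{1+\delta z}=\frac2{\coth(t/2)-\kappa}.
\]
The share of a producer who leads all rivals by a score of $t$ is
\begin{equation}\label{eq:share}
\frac{e^t}{e^t+n-1}=h+h(1-h)\,\psi_{1-2h}(t).
\end{equation}

\subsection{Stand-alone statements}

\begin{lemma}\label{lem:cert}
Suppose
\begin{equation}\label{eq:cert}
\textstyle\sum_iu_i(\bar c,s_{\setminus i})>1\qquad\text{for all }s\ne\bar s.
\end{equation}
Then $\bar s$ is a strict PNE and the only CCE. Condition \eqref{eq:cert} holds if $\E e^{t_v}\le1$ for all $v\in S^{d-1}$.
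\end{lemma}

\begin{proof}
Utilities sum to one, so \eqref{eq:cert} says that $\sum_i[u_i(\bar c,s_{\setminus i})-u_i(s)]>0$ for $s\neq\bar s$. Profiles with a single deviator show that $\bar s$ is a strict PNE. Under a CCE the sum has non-positive expectation, so $s=\bar s$ almost surely.

For the last claim, Jensen's inequality gives $u_i(\bar c,s_{\setminus i})=\E(1+\sum_{j\ne i}e^{t_j})^{-1}\ge h$. Equality requires $\sum_{j\ne i}e^{t_j}=n-1$ almost surely. Equality for every $i$ thus forces all $t_j=0$ almost surely. Then $\E t_j=0$, so $s=\bar s$.
\end{proof}

The next lemma is the main step. For $w\in\mathbb R^d$, let $w_+$ be the projection of $w$ onto the acute cone $K$, and let $w_-=w_+-w$. By Moreau's decomposition, $w_+\perp w_-$ and $\ip c{w_-}\ge0$ for $c\in K$. By acuteness, also $\ip c{w_+}\ge0$ for $c\in K$.

\begin{lemma}\label{lem:sep}
Let $0<\kappa\le1$ and $\beta=\sqrt2/\kappa$. Define
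\[
H(u)=u\coth u-\kappa u+4au^2-\eta u^3,\qquad \Psi(t)=\frac t{H(t/2)}\quad(-2\beta\le t\le\beta),
\]
in either of two cases:
\begin{enumerate}
\item[(i)] $\kappa\ge\frac12$ and $a=\eta=0$, so that $\Psi=\psi_\kappa$;
\item[(ii)] $\beta\le\frac32$, $|a|\le\frac1{24}$ and $\eta=\frac16$, so that $1/\Psi(t)=1/\psi_\kappa(t)+at-t^2/48$.
\end{enumerate}
Let $v\in K$ and $v'\ne v$ be unit vectors, and put $w=\beta(v'-v)$. There is a vector $\gamma$ with
\[
\ip v\gamma<0\qquad\text{and}\qquad\Psi(\ip cw)\le\ip c\gamma\quad\text{for all }c\in K\text{ with }\|c\|\le1.
\]
In case (ii) one can take $\gamma=w_+/H(\|w_+\|/2)-w_-/H(-\|w_-\|/2)$.
\end{lemma}

\begin{proof}
\textbf{(I) Properties of $H$.} The partial fraction expansion of $\coth$ gives
\[
H(u)=1-\kappa u+u^2k(u)-\eta u^3,\qquad k(u)=4a+\sum_{j\ge1}\frac2{u^2+\pi^2j^2}.
\]
Here $k$ is even, decreases on $[0,\infty)$, and has $k(0)=\frac13+4a$. Termwise differentiation gives
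\[
\tfrac23u\,(1+u^2/\pi^2)^{-2}\le(u\coth u)'\le\tfrac23u\qquad(u\ge0).
\]
Hence in both cases $u^2k(u)$ is non-decreasing on $[0,\beta/2]$, and $H$ decreases on $[-\beta,0]$. In case (i), $H$ is positive and decreases on $[0,3\kappa/2]$. In case (ii), $H'(u)\le u-\kappa<0$ on $[0,\frac34]$, and $H(\frac34)>0$.

\textbf{(II) Reduction to the plane.} Write $w_+=2xe_+$ and $w_-=2ye_-$, where $x,y\ge0$ and $e_\pm$ are unit vectors. If $w_+=0$ we set $x=0$ and $e_+=0$, and likewise for $w_-$. Let $m_1=\beta\ip v{e_+}$, $m_2=\beta\ip v{e_-}$, $X=m_1x$ and $Y=m_2y$. All four are non-negative. From $\|v\|=\|v'\|=1$ we get
\begin{equation}\label{eq:plane}
m_1^2+m_2^2\le\beta^2,\qquad m_1+2x\le\beta,\qquad y\le\beta,\qquad Y-X=x^2+y^2>0.
\end{equation}
Put $H_+=\min_{[0,x]}H\le1$, $H_-=H(-y)\ge1$ and $\gamma=w_+/H_+-w_-/H_-$.

For $c$ as in the statement, $t=\ip c{w_+}-\ip c{w_-}$ lies in $[-2y,2x]$. If $t\ge0$ then $\Psi(t)\le t/H_+$, and if $t\le0$ then $\Psi(t)\le t/H_-$. Both bounds are at most $\ip c\gamma$, because $\ip c{w_\pm}\ge0$ and $H_+\le H_-$. Finally, $\beta\ip v\gamma=2X/H_+-2Y/H_-$. It remains to prove that
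\[
\Delta:=YH_+-XH_->0.
\]

\textbf{(III) Case (ii), and case (i) with $x\le3\kappa/2$.} Now $H_+=H(x)$, so
\[
\Delta=(y-x)^2+xy\,[2-\kappa(m_1+m_2)]+B-\eta xy(m_2x^2+m_1y^2),
\]
where $B=Yx^2k(x)-Xy^2k(y)$. If $y\le x$, then $B\ge0$ by (I) and $Y\ge X$. If $y>x$, then $B\ge-k(x)\,xy(m_1y-m_2x)$, with $0\le k(x)\le k(0)$. By \eqref{eq:plane},
\[
(m_1y-m_2x)(x^2+y^2)=m_1m_2(x^2+y^2)-(m_1^2+m_2^2)xy\le\tfrac12\beta^2(y-x)^2.
\]
Since $2xy\le x^2+y^2$, we conclude that always $B\ge-\frac14k(0)\beta^2(y-x)^2$.

Next, $\kappa^2(m_1+m_2)^2+\kappa^2(m_1-m_2)^2\le4$. This gives $2-\kappa(m_1+m_2)\ge(m_1-m_2)^2/(2\beta^2)$. Therefore
\[
\Delta\ge Q-\frac{\eta\beta}2(x^2+y^2)^2,\qquad
Q:=\Bigl(1-\frac{k(0)\beta^2}4\Bigr)(y-x)^2+\frac{xy(m_1-m_2)^2}{2\beta^2}.
\]
The coefficient of $(y-x)^2$ is at least $\frac13$ in case (i), and at least $\frac{23}{32}$ in case (ii). Moreover,
\[
0<x^2+y^2=m_2y-m_1x\le\beta|y-x|+\sqrt{xy}\,|m_1-m_2|.
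\]
Thus $Q>0$, which settles case (i). In case (ii), Cauchy--Schwarz gives $(x^2+y^2)^2\le\beta^2(\frac{32}{23}+2)Q<8Q$. As $\eta\beta/2\le\frac18$, again $\Delta>0$.

\textbf{(IV) Case (i) with $x>3\kappa/2$.} From $x\le\beta/2$ we get $x\le\sqrt2$ and $\frac14\le\kappa^2<\frac12$. On $[0,\sqrt2]$ we have $k(u)\ge\frac13(1+2/\pi^2)^{-1}\ge\frac14$. Hence $H_+\ge\min_u(1-\kappa u+u^2/4)=1-\kappa^2$. Also $H_-\le1+\kappa y+y^2/3$, and
\[
X\le(\beta-2x)x\le\frac1{4\kappa^2}\le\frac43(1-\kappa^2).
\]
Using $Y=X+x^2+y^2$ and $x^2\ge9\kappa^2/4$, we obtain
\[
\Delta\ge(1-\kappa^2)(x^2+y^2)-X\Bigl(\kappa^2+\kappa y+\frac{y^2}3\Bigr)
\ge\frac43(1-\kappa^2)\Bigl(\frac{11}{16}\kappa^2-\kappa y+\frac5{12}y^2\Bigr).
\]
The last quadratic form is positive definite, since $4\cdot\frac{11}{16}\cdot\frac5{12}=\frac{55}{48}>1$.
\end{proof}

Case (ii) leaves room for the interaction between producers, through the following comparison.

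\begin{lemma}\label{lem:comp}
Let $0<\delta\le\frac1{38}$ and $\kappa=1-2\delta$, so that $\beta=\sqrt2/\kappa<\frac32$. Let $0\le b_3\le\delta/19$ and $0\le b_4\le\frac1{361}$. Each of
\[
F(t)=z-\delta z^2-b_3z^3+b_4z^4,\qquad G(t)=z-\delta e^{-t}z^2
\]
is bounded above on $[-2\beta,\beta]$ by a function $\Psi$ from Lemma~\ref{lem:sep}(ii).
\end{lemma}

\begin{proof}
On this interval, $-1<z<3.5$, $z\ge t$ and $z^2\le5.4\,t^2$. Write $F=z(1-\omega)$, where $\omega=\delta z+b_3z^2-b_4z^3\le0.11$. The functions $F$, $G$ and $\Psi$ all have the sign of $t$. It therefore suffices to bound $1/F$ and $1/G$ from below by $1/\Psi$, for $t\ne0$.

For $F$, take $a=b_3+\delta^2\le3/1444$. Then $0<1+\delta z+az^2\le1.12$, and
\[
\frac1F-\frac1{\psi_\kappa}-az
=\frac{z^2\,[a(\delta+b_3z)+\delta b_3-b_4(1+\delta z+az^2)]}{1-\omega}
\ge-\frac{1.12\cdot5.4}{0.89\cdot361}\,t^2\ge-\frac{t^2}{48}.
\]
Since $az\ge at$, this proves the claim for $F$.

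For $G$, take $a=-\delta(1-\delta)$. A direct calculation gives $1/G=1/\psi_\kappa+a\psi_{-\kappa}$. The function $\psi_{-\kappa}$ is concave for $t\ge\log\frac\delta{1-\delta}$, and so for $t\ge-3$. Hence $\psi_{-\kappa}(t)\le t$ on our interval, and $1/G\ge1/\psi_\kappa+at$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each of (a)--(c), the hypothesis has the form $\tau\ge\kappa R/\sqrt2$. The game depends only on the law of $c/\tau$. After rescaling $c$ and $\tau$ together, we may assume that $\|c\|\le1$ and $1/\tau=\beta=\sqrt2/\kappa$. Then $t_v\in[-2\beta,\beta]$. Applying Lemma~\ref{lem:sep} at the point $\bar c\in K$ and taking expectations gives
\begin{equation}\label{eq:neg}
\E\Psi(t_v)<0\qquad\text{for all }v\ne\bar c.
\end{equation}
When $\delta=(1-\kappa)/2\in(0,\frac1{38}]$, the same holds for every $F$ from Lemma~\ref{lem:comp}.

\textbf{(I) Part (a).} Take $\kappa=1-2h\ge\frac12$. By \eqref{eq:share} and \eqref{eq:neg}, deviating to $v\ne\bar c$ changes utility by $h(1-h)\E\psi_\kappa(t_v)<0$.

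\textbf{(II) Part (c).} For $\tau\ge R/\sqrt2$, take $\kappa=1$. Then \eqref{eq:neg} reads $\E e^{t_v}<1$, and Lemma~\ref{lem:cert} applies.

For $n\ge20$ and $\tau\ge\tau_3$, take $\delta=h^2/(1-h)=1/(n(n-1))$. With $q_i=1-hz_i\in[0.825,1.05]$,
\[
\sum_iu_i(\bar c,s_{\setminus i})=\E\,\overline{(q+\bar z)^{-1}},\qquad
\frac1{q_i+\bar z}=\frac1{q_i}-\frac{\bar z}{q_i^2}+\frac{\bar z^2}{q_i^2(q_i+\bar z)}.
\]
Here $q_i+\bar z=h(1+\sum_{j\ne i}e^{t_j})\in(0,4.5)$, so the last term is at least $\bar z^2/5$. Also $q_i^{-2}=1+2hz_i+\theta_ih^2z_i^2$, with $\theta_i=(3-2hz_i)/q_i^2\in[0,4]$. Using $2h\le\frac1{10}$ and $(\overline{z^2})^2\le\overline{z^4}$,
\[
\overline{(q+\bar z)^{-1}}\ge\overline{q^{-1}}-\bar z+\frac{\bar z^2}{10}-4h^2|\bar z|\,\overline{z^2}
\ge\overline{q^{-1}}-\bar z-40h^4\,\overline{z^4}.
\]
Now $q_i^{-1}\ge1+hz_i+h^2z_i^2+h^3z_i^3$. The right-hand side is thus at least $1-(1-h)\overline{F(t)}$, with $b_3=\delta h$ and $b_4=40\delta h^2$. These coefficients satisfy Lemma~\ref{lem:comp}. So \eqref{eq:neg} implies \eqref{eq:cert}.

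\textbf{(III) An inequality for part (b).} Put $\varepsilon=1/(n-1)\le\frac1{19}$, $\delta=\varepsilon/2$ and $\kappa=1-\varepsilon$. Define
\[
\Gamma(t)=-G(-t)=e^{-t}(z+\delta z^2).
\]
Let $s\in(K\cap S^{d-1})^n$, so that $|t_i|\le\beta$. With $\rho=1+\bar z\ge e^{-3/2}$, we have $p_i=h(1+z_i)/\rho$. Substitution gives
\[
\frac1{1-h}\sum_ip_i(1-p_i)\Gamma(t_i)
=\overline{(z+\delta z^2)(1-\varepsilon z)}
+\frac{\bar z}\rho\Bigl[\,\overline{\zeta z^2}-\Bigl(1-\frac\varepsilon\rho\Bigr)\bar z\Bigr],
\]
where $\zeta_i=\varepsilon(1+1/\rho)(1+\delta z_i)-\delta(1-\varepsilon/\rho)\ge0$.

If $\bar z\le0$, the last term is non-positive, because $\rho>\varepsilon$. If $\bar z>0$, then $\rho>1$ and $\zeta_i\le1.72\,\varepsilon$. The last term is then at most $(1.72\,\varepsilon\,\overline{z^2})^2/(4\kappa)\le\varepsilon^2\overline{z^4}$. In both cases, the whole expression is at most $\overline{F(t)}$, with $b_3=2\delta^2$ and $b_4=\varepsilon^2$. By Lemma~\ref{lem:comp} and \eqref{eq:neg}, its expectation is negative unless $s=\bar s$.

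Choose $\Psi\ge G$ by Lemma~\ref{lem:comp}. For a unit vector $v\in K$, let $\gamma(v)$ be the vector of Lemma~\ref{lem:sep}(ii) for $w=\beta(\bar c-v)$, with $\gamma(\bar c)=0$. Then $\ip c{\gamma(v)}\ge G(-t_v)=-\Gamma(t_v)$. Since $g_i=\beta\E[p_i(1-p_i)c]$, every $s\in(K\cap S^{d-1})^n$ other than $\bar s$ satisfies
\begin{equation}\label{eq:lyap}
\sum_i\ip{g_i(s)}{\gamma(s_i)}>0,\qquad\text{and}\qquad\ip{s_i}{\gamma(s_i)}\le0\ \text{ for all }i.
\end{equation}

\textbf{(IV) Part (b).} In a CE, the first-order condition makes $\E[g_i\mid s_i]$ a multiple $\ell_is_i$. This conditional mean lies in $K$. It is non-zero, as its inner product with $\bar c$ is positive. If $\ell_i<0$, then all consumers have $\ip c{s_i}\le0$, and a positive fraction have $\ip c{s_i}<0$. Then $-s_i$ would be strictly better. So almost surely $\ell_i>0$ and $s_i\in K$. It follows that
\[
\E\ip{g_i}{\gamma(s_i)}=\E[\ell_i\ip{s_i}{\gamma(s_i)}]\le0,
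\]
and \eqref{eq:lyap} forces $s=\bar s$ almost surely.

At an LNE, similarly $g_i=\ell_is_i$ with $\ell_i\ne0$. If $\ell_i<0$, then $p_i\le(1+(n-1)e^{-\beta})^{-1}<\frac12$. The second derivative of $u_i$ along the great circle with unit tangent $\xi$ is then
\[
\beta^2\,\E[p_i(1-p_i)(1-2p_i)\ip c\xi^2]-\ell_i>0,
\]
which is impossible. So all $\ell_i>0$, and \eqref{eq:lyap} again gives $s=\bar s$.

The flow reads $\dot s_i=g_i-\ip{s_i}{g_i}s_i$ with $g_i\in K$. By variation of constants, it preserves the compact set $(K\cap S^{d-1})^n$. On this set $\ip{s_i}{g_i}\ge0$. Define
\[
V(v)=\int_0^{\|w_+\|}\Psi(t)\,dt+\int_0^{-\|w_-\|}\Psi(t)\,dt,\qquad w=\beta(\bar c-v).
\]
The function $V$ is positive except at $\bar c$, where it vanishes. The maps $w\mapsto\frac12\|w_\pm\|^2$ are $C^1$ with gradients $\pm w_\pm$, and $\Psi(0)=0$. Hence $V$ is $C^1$, with $\nabla V=-\beta\gamma$. By \eqref{eq:lyap}, the derivative of $\sum_iV(s_i)$ along the flow is
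\[
-\beta\sum_i\bigl[\ip{g_i}{\gamma(s_i)}-\ip{s_i}{g_i}\ip{s_i}{\gamma(s_i)}\bigr]<0\qquad(s\ne\bar s).
\]
So $\sum_iV(s_i)$ is a strict Lyapunov function on a compact invariant set, and every trajectory in that set converges to $\bar s$.

\textbf{(V) Part (d).} Take $R=1$, and describe strategies by their angles from $\bar c$. Let $U_{11}$ and $U_{12}$ be the second derivatives $\partial_1^2u_1$ and $\partial_1\partial_2u_1$ at $\bar s$. Then
\[
U_{11}=h(1-h)\Bigl(\frac{1-2h}{2\tau^2}-\frac1{\sqrt2\,\tau}\Bigr),\qquad U_{12}=-\frac{h^2(1-2h)}{2\tau^2},
\]
and therefore
\begin{equation}\label{eq:hess}
U_{11}-(j-1)U_{12}=\frac{h(1-h)}{\sqrt2\,\tau^2}\,(\tau_j-\tau),\qquad j=1,2,3.
\end{equation}
If $\tau<\tau_1$, then $U_{11}>0$, so $\bar s$ is not a PNE. If $\tau>\tau_1$, then by (a) the utility against collapsed rivals has a unique, non-degenerate global maximum at angle $0$. For any sufficiently $C^2$-close function, a critical point near $0$ is thus the global maximum.

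Consider the profiles $s^\theta=(\theta,-\theta,0,\dots,0)$. The function $\partial_1u_1(s^\theta)/\theta$ extends smoothly to $\theta=0$, where it equals $U_{11}-U_{12}$. By \eqref{eq:hess} and the implicit function theorem, it vanishes along a continuous curve $\tau(\theta)$ with $\tau(0)=\tau_2$. By reflection symmetry, all other producers are then also at critical points. So $s^\theta$ is a PNE at temperature $\tau(\theta)$ for all small $\theta$.

Finally, fix $\tau\in(\tau_1,\tau_3)$ and permute the entries of $s^\theta$ uniformly at random. The expected utility of a fixed deviation is an even function of its angle. For small $\theta$, it is therefore maximized at $0$. Following the lottery beats this deviation by
\[
2h\,[u_1(\theta,-\theta,0,\dots,0)-u_1(0,-\theta,0,\dots,0)]=h\theta^2(U_{11}-2U_{12})+O(\theta^3).
\]
By \eqref{eq:hess}, this is positive for small $\theta\ne0$. The lottery is thus a CCE different from $\bar s$.
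\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
\textbf{(I) Part (a).} Rescale to $R=1$. If $\mu=1$, then $t_v\le0$ almost surely and Lemma~\ref{lem:cert} applies. Let $\mu<1$. We use two known inequalities, each for $\lambda\ge0$.

Bennett's lemma \cite[Lemma~2.4.1]{dz} states that if $\E Z=0$, $Z\le b$ and $\E Z^2\le\sigma^2$, then $\E e^{\lambda Z}\le\E e^{\lambda Z_0}$. Here $Z_0$ is the centered variable taking the values $b$ and $-\sigma^2/b$. The Kearns--Saul inequality \cite{ks,bk} states that a Bernoulli variable $B$ with mean $p\in(0,\frac12)$ satisfies
\[
\log\E e^{\lambda(B-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}.
\]
For a unit vector $\xi$, apply these to $Z=\ip{c-\E c}\xi$, with $b=1+\mu$ and $\sigma^2=1-\mu^2$. Then $Z_0=2(B-p)$ with $p=(1-\mu)/2$, and so $\log\E e^{\lambda Z}\le\mu\lambda^2/(2\operatorname{artanh}\mu)$. Consequently,
\[
\log\E e^{t_v}\le\frac{\mu\|v-\bar c\|^2}{2\tau}\Bigl(\frac1{\tau\operatorname{artanh}\mu}-1\Bigr)\le0,
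\]
and Lemma~\ref{lem:cert} applies.

For optimality, let $c=\pm\bar c$ with probabilities $(1\pm\mu)/2$. By \eqref{eq:share}, deviating to $-\bar c$ is profitable exactly when $(1-2h)\tanh(1/\tau)>\mu$.

\textbf{(II) Part (b).} Let $f=(1+\sum_{j\ne i}e^{t_j})^{-1}$ and $\pi_j=fe^{t_j}$. As a function of $(t_j)_{j\ne i}$, $f$ has Hessian $f(2\pi\pi^\top-\operatorname{diag}\pi)\succeq-\frac14I$, because $f+\pi_j\le1$. Hence $f\ge h-h^2\sum_{j\ne i}t_j-\frac18\sum_{j\ne i}t_j^2$. Taking expectations,
\[
u_i(\bar c,s_{\setminus i})\ge h+\Bigl(\frac{\mu h^2}{2\tau}-\frac{\lambda_1}{8\tau^2}\Bigr)\sum_{j\ne i}\|s_j-\bar c\|^2.
\]
The coefficient is positive, so \eqref{eq:cert} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $\beta=1/\tau\to0$, $\kappa=1-2h\ge\frac13$ and $\|v\|_\Sigma^2=\ip v{\Sigma v}$. All error terms below are uniform in $n$ and in the profile. Over the permitted integers $n$, the gap $\lambda_1-\frac n{n-1}\lambda_2$ is bounded below by a positive constant.

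\textbf{(I) Expansion.} Suppose a producer's rivals have empirical distribution $\nu$, with mean $b$. Her utility at $v$ is the expectation of \eqref{eq:share} at
\[
t=\beta\ip cv-\log\int e^{\beta\ip c{v'}}\,d\nu(v')=\beta\ip c{v-b}+O(\beta^2).
\]
Since $\E c=0$, the quantity $\E t$ does not depend on $v$. As $\psi_\kappa(t)=t+\kappa t^2/2+O(t^3)$, she equivalently maximizes
\begin{equation}\label{eq:W}
W(v):=\frac{\E[\psi_\kappa(t)-t]}{\kappa\beta^2}=\frac12\|v-b\|_\Sigma^2+O(\beta).
\end{equation}
By Taylor's theorem and compact support, the remainder stays $O(\beta)$ after up to two differentiations in $v$ and in the position of one rival, both ranging over the unit ball. The same holds for differentiation in the mixing weight of a two-point $\nu$.

\textbf{(II) A PNE lies near $\pm e$.} At a PNE, $\nabla W_i(s_i)=\ell_is_i$ for scalars $\ell_i$. If $v$ maximizes the quadratic in \eqref{eq:W} over the sphere, with multiplier $\ell$, then
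\[
\ip{v'-v}{(\Sigma-\ell I)(v'-v)}\le0\qquad\text{for all unit }v'.
\]
The lines spanned by the vectors $v'-v$ are dense among all lines through the origin, so $\ell\ge\lambda_1$. By compactness in $(v,b)$, it follows that $\ell_i\ge\lambda_1-o(1)$.

Let $\hat s=h\sum_js_j$ and $\Pi=I-ee^\top$. The first-order condition reads $\ell_is_i=\frac n{n-1}\Sigma(s_i-\hat s)+o(1)$. Its inner product with $\Pi s_i$ gives
\[
\Bigl(\lambda_1-\frac n{n-1}\lambda_2\Bigr)\|\Pi s_i\|^2\le-\frac n{n-1}\ip{\Pi s_i}{\Sigma\Pi\hat s}+o(1).
\]
The average over $i$ of the right-hand side is at most $o(1)$. Hence $\Pi\hat s=o(1)$, and then $\Pi s_i=o(1)$ for every $i$. So each producer is near $e$ or $-e$. Both camps are occupied, since otherwise $s_i-\hat s=o(1)$ and $\ell_i=o(1)$.

\textbf{(III) Each camp is a single point.} Let $i$ and $j$ belong to the same camp, and put $\xi=s_i-s_j$. Their gradients are the same function evaluated at $(s_i,s_j)$ and at $(s_j,s_i)$. By \eqref{eq:W},
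\[
\frac{\ell_i+\ell_j}2\|\xi\|^2=\ip{\ell_is_i-\ell_js_j}\xi=\frac n{n-1}\|\xi\|_\Sigma^2+O(\beta)\|\xi\|^2.
\]
The vector $\xi$ is orthogonal to $s_i+s_j=\pm2e+o(1)$, so $\|\xi\|_\Sigma^2\le(\lambda_2+o(1))\|\xi\|^2$. The gap forces $\xi=0$.

\textbf{(IV) The camps are balanced.} We now have $n_1\ge n_2\ge1$ producers at two points $y_1$ and $y_2$. Put $j=n_1-n_2$ and $T=\tanh(\beta\ip c{y_1-y_2}/2)$. The variable $T$ is symmetric and not almost surely zero. A producer at $y_1$ earns
\[
U(j):=\E\frac{1+T}{n+jT}=\frac1n-\frac{j(n-j)}n\,\E\frac{T^2}{n^2-j^2T^2}.
\]
By moving to $y_2$, she would earn $\E\frac{1-T}{n+(j-2)T}=U(2-j)$. If $j\ge2$, then $U(j)<h\le U(2-j)$. Hence $j=0$ for even $n$, and $j=1$ for odd $n$.

\textbf{(V) Odd $n$.} With $j=1$, the move to $y_2$ leaves her utility exactly unchanged. So $y_1$ and $y_2$ are both best responses for her. Let $A_r=\E[cT^r/(n^2-T^2)^2]$, which vanishes for even $r$. Her gradient at $y_1$ is
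\[
\beta(n-1)\,\E\frac{(1+T)c}{(n+T)^2}=\beta(n-1)\bigl(n(n-2)A_1+A_3\bigr).
\]
This vector is non-zero, since $\ip{A_r}{y_1-y_2}>0$ for odd $r$. Her gradient after the move is obtained by replacing $T$ with $-T$, so it is the negative of the same vector. Both $y_1$ and $y_2$ are therefore parallel to this vector, and $y_2=-y_1$.

In the original profile, a producer in the smaller camp has gradient
\[
\beta\,\E\frac{(1-T)(n-1+2T)c}{(n+T)^2}=-\beta(n+1)\bigl(n(n-2)A_1-3A_3\bigr).
\]
This must also be a multiple of $y_1$, and hence so is $A_3$. But $y_1=\pm e+o(1)$, and $n^4\beta^{-3}A_3=\pm\E[\ip ce^3c]+o(1)$. For small $\beta$, this contradicts the hypothesis. So there is no PNE.

\textbf{(VI) Even $n$.} Let $y$ maximize $\E\log\cosh(\beta\ip cy)$ over the sphere. Then $y=\pm e+o(1)$. Place $n/2$ producers at each of $\pm y$. By symmetry, it suffices to check a producer at $y$. Her gradient is $\beta(n-2)n^{-2}\,\E[c\tanh(\beta\ip cy)]$, which is parallel to $y$ by the choice of $y$.

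Her rivals have mean $b=-y/(n-1)$. By \eqref{eq:W}, each of her best responses lies within $o(1)$ of $y$ or $-y$. Within $o(1)$ of $y$, the Riemannian Hessian of $W$ is at most $\lambda_2-\lambda_1+o(1)<0$. So $y$ is the only candidate there.

To exclude points near $-y$, let $W_\alpha$ be \eqref{eq:W} for the distribution $\nu$ with weights $(1\pm\alpha)/2$ on $\pm y$. By central symmetry, $W_0(v)=W_0(-v)$. For $v$ near $y$,
\[
\partial_\alpha[W_\alpha(v)-W_\alpha(-v)]=-2\ip v{\Sigma y}+O(\beta)<0.
\]
At the actual value $\alpha=-1/(n-1)$, the point $v$ is therefore strictly better than $-v$. Hence $y$ is her best response, and the profile is a PNE.
\end{proof}

\subsection{Inline statements}

\begin{lemma}\label{lem:obtuse}
For every $\epsilon>0$, $n\ge3$ and $\tau>0$, there is a demand distribution on unit vectors, with $\E c\ne0$ and all pairwise inner products at least $-\epsilon$, for which $\bar s$ is not a PNE.
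\end{lemma}

\begin{proof}
Take the vertices of a regular simplex inscribed in $S^{d-1}$, with $d\ge\max(2,1/\epsilon)$. Distinct vertices have inner product $-1/d$. Give them unequal weights which tend to the uniform weights. Then $0<\mu\to0$ and $\Sigma\to I/d$. By \eqref{eq:share}, the second derivative of a producer's utility at $\bar s$, along the great circle with unit tangent $\xi$, is
\[
h(1-h)\tau^{-2}\bigl[(1-2h)\ip\xi{\Sigma\xi}-\mu\tau\bigr].
\]
This is positive once the weights are close enough to uniform.
\end{proof}

\end{document}
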